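\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\disc}{\mathrm{disc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sl}{\mathcal{S}}

\title{A Determinant Formula for Proportional Group Fair Division\\ and the Near-Optimality of Gifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are divided among $k$ groups with $n$ agents in total and additive valuations. How far below its $1/k$-share may an agent be forced? For arbitrary values in $[0,1]$, Shekhovtsov, Sokolov, Cherniavskii and Kupavskii showed that the answer is $\tilde\Theta(\sqrt{n/k})$.

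We answer the question, up to a factor $O(\ln^2 n)$, when each group values the goods according to its own \emph{preference domain}. This can be any set of value vectors that attains the value $1$ and either is closed under scaling down or contains all unanimous vectors. The answer is an explicit determinant formula, and it is the same for goods and for chores. One randomized polynomial-time algorithm, which is not told the domains, attains it by making gifts and then balancing the remaining items. For example, the answer is $\tilde\Theta((n/k)^{1/4})$ for discs in the plane. In contrast to two-sided hereditary discrepancy, the value itself is NP-hard to approximate within a factor $n^{1/4-\varepsilon}$.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Fair division}

In group fair division, $m$ indivisible goods are split among $k\ge2$ groups of sizes $n_1,\ldots,n_k$, and each agent judges the bundle of its own group. Put $n=n_1+\ldots+n_k$. Valuations are additive and are given by matrices $A^i\in[0,1]^{n_i\times m}$. The row $A^i_j$ is the valuation of agent $j$ of group $i$, and a column records how the members of the group value one good.

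\begin{definition}
A partition $v_1,\ldots,v_k\in\{0,1\}^m$, $\sum v_i=\one$, has \emph{shortfall} at most $c\ge 0$ if
$$\langle A^i_j,v_i\rangle\ge\langle A^i_j,\one/k\rangle-c\qquad\text{for all }i,j.$$
The least possible shortfall is denoted by $\disc^k_>(A^1,\ldots,A^k)$. For chores we require instead that $\langle A^i_j,v_i\rangle\le\langle A^i_j,\one/k\rangle+c$, and we write $\disc^k_<$.
\end{definition}

For $0/1$ valuations of goods and integer $c$, shortfall at most $c$ is the same as proportionality up to $c$ goods. For unrestricted valuations, the two notions have the same worst case up to a factor $2$ and rounding \cite{MM,SSCK}. This worst case was recently found.

\begin{theorem}[Shekhovtsov--Sokolov--Cherniavskii--Kupavskii, \cite{SSCK}]\label{thm:old}
The worst-case shortfall for goods, over all $A^i\in[0,1]^{n_i\times m}$ and all $m$, is $\tilde\Theta(\sqrt{n/k})$.
\end{theorem}

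The two-sided problem has worst case $\Theta(\sqrt{\max_i n_i})$ \cite{MM}, so the absence of upper constraints is a real advantage. In \cite{SSCK} it is exploited by \emph{gifting}: a few goods are handed to the difficult groups, and the others are balanced by two-sided methods. That paper records a challenge, due to Manurangsi, to find an approach that benefits from one-sided constraints.

Theorem~\ref{thm:old} meets this challenge for valuations without any structure. It does not tell us what happens when the members of a group live on a map, or care about a few features, or disagree in some other limited way. Nor does it tell us whether gifts are the only way to benefit. To ask these questions we allow each group its own set of possible columns.

\begin{definition}\label{def:domain}
A set $\V\subseteq[0,1]^{n_i}$ is a \emph{domain} if some vector in it has an entry equal to $1$, and at least one of the following holds:
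\begin{enumerate}
\item[(a)] $sa\in\V$ for all $a\in\V$ and $s\in[0,1]$ (goods come in all smaller sizes);
\item[(b)] $s\one\in\V$ for all $s\in[0,1]$ (the \emph{unanimous} vectors are allowed).
\end{enumerate}
Let $\disc^k_>(\V_1,\ldots,\V_k)$ be the supremum of $\disc^k_>(A^1,\ldots,A^k)$ over all $m$ and all instances in which the columns of $A^i$ belong to $\V_i$. Define $\disc^k_<(\V_1,\ldots,\V_k)$ in the same way.
\end{definition}

Theorem~\ref{thm:old} is the case $\V_i=[0,1]^{n_i}$. Our first main result is that gifting, suitably generalized, is nearly optimal on all domains.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm with the following property. Let $\V_1,\ldots,\V_k$ be any domains. Given only rational matrices $A^1,\ldots,A^k$ with columns in the respective domains, the algorithm finds with probability at least $1/2$ a partition with shortfall
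$$O(\ln^2 n)\cdot\disc^k_>(\V_1,\ldots,\V_k).$$
The same holds for chores, with $\disc^k_<$.
\end{theorem}

One may take $\V_i$ to be the columns of the input $A^i$ together with the unanimous vectors. The proof then gives a statement about a single instance. The algorithm matches, within $O(\ln^2n)$, any guarantee that remains valid when goods are deleted or copied and when a group's column for a good is replaced by a unanimous one. Some such robustness is needed, since the optimum of one instance is NP-hard to approximate within any factor \cite{CNN}.

\paragraph{Our contributions}
\begin{itemize}
\item We determine the worst-case shortfall on all domains within a factor $O(\ln^2n)$, for goods and for chores (Theorem~\ref{thm:formula}).
\item We give one gifting algorithm that attains it (Theorem~\ref{thm:alg}).
\item We derive new bounds for low-dimensional, sparse and geometric preferences (Corollary~\ref{cor:examples}).
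\item We show that one-sidedness makes the value inapproximable within polynomial factors (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Discrepancy}

The hereditary discrepancy of a matrix is the largest value of $\min_{\chi\in\{\pm1\}^J}\|A_{*J}\chi\|_\infty$ over all sets $J$ of columns. Up to logarithmic factors, it equals the largest value of $|\det W|^{1/d}$ over all $d\times d$ submatrices $W$ \cite{LSV,Mat}. It also equals the efficiently computable norm $\gamma_2(A)$ up to such factors \cite{MNT}, and colorings of this quality can be found efficiently \cite{Ban}. We develop the corresponding picture for $\disc^k_>$.

For a real matrix $B$ with $d\ge1$ columns, put
$$Z(B)=\sum_{|I|=d}|\det B_I|,\qquad \Delta(B)=d\cdot Z(B)^{1/d},$$
where $B_I$ is the submatrix with row set $I$. For a matrix without columns put $\Delta=0$. The quantity $\Delta$ is a determinant bound for the $\ell_1$-norm. We write $\lambda A$ for $\diag(\lambda)A$.

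\begin{definition}
A \emph{witness} for $\V$ is a pair $(\lambda,A)$, where $\lambda\ge0$ is a vector of weights on the agents, and every column $a$ of $A$ satisfies $a\in\V$ and $\langle\lambda,a\rangle\le1$. Put
$$\Phi(\V_1,\ldots,\V_k)=\sup\ \frac{\sum_{i=1}^k\Delta(\lambda^iA^i)}{k+\sum_{i=1}^k\|\lambda^i\|_1},$$
where $(\lambda^i,A^i)$ ranges over the witnesses for $\V_i$. The witnesses may have different numbers of columns.
\end{definition}

\begin{theorem}\label{thm:formula}
For any $k\ge2$ and any domains $\V_1,\ldots,\V_k$, with $\Phi=\Phi(\V_1,\ldots,\V_k)$,
$$\frac{\Phi}{162}\le\disc^k_>(\V_1,\ldots,\V_k)\le O(\ln^2n)\cdot\Phi.$$
The same bounds hold for $\disc^k_<$. The upper bounds are attained by a randomized polynomial-time algorithm that sees only the instance.
\end{theorem}

Theorem~\ref{thm:alg} follows at once. The formula has a simple reading. Define the \emph{demand} of group $i$ at tolerance $c$ as
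$$D_i(c)=\sup\{\Delta(\lambda A)-c\|\lambda\|_1:\ (\lambda,A)\text{ is a witness for }\V_i\}\ \ge 0.$$
Up to logarithmic factors, this is the number of gifts that the group needs. Each gift costs every agent at most $1/k$, so about $kc$ gifts are affordable. Rearranging the definition shows that $\Phi$ is the least $c$ for which
\begin{equation}\label{eq:market}
D_1(c)+\ldots+D_k(c)\le kc.
\end{equation}
Thus the groups interact only through the sum of their demands.

\begin{corollary}\label{cor:examples}
The following bounds hold for goods and for chores. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln n$.
\begin{enumerate}
\item[(i)] If the domain $\V_i$ spans a space of dimension $r_i$, then the worst-case shortfall is $\tilde O\big(\sqrt{(r_1+\ldots+r_k)/k}\big)$.
\item[(ii)] Let $\V_i$ consist of all vectors in $[0,1]^{n_i}$ with at most $t_i$ nonzero entries, where $1\le t_i\le n_i$. Then the worst-case shortfall is $\tilde\Theta(\sqrt h)$, where $h$ is the largest integer with $\sum_{i:\,t_i\ge h}n_i\ge kh$.
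\item[(iii)] Let the agents be points in the plane, and let $\V_i$ consist of the indicator vectors of discs and the unanimous vectors. Then the worst-case shortfall, over all positions of the agents, is $\tilde\Theta((n/k)^{1/4})$.
\end{enumerate}
\end{corollary}

For instance, take $k\approx\sqrt n$ and $n_1\approx n$ in (iii). Both Theorem~\ref{thm:old} and two-sided discrepancy give about $n^{1/4}$, whereas the truth is about $n^{1/8}$. Taking $t_i=n_i$ in (ii) recovers Theorem~\ref{thm:old}, with a larger logarithmic factor than in \cite{SSCK}, and extends it to chores.

One part of the two-sided picture has no counterpart: unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable quantity can play the role of $\gamma_2$.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $\disc^k_>(\V_1,\ldots,\V_k)$ within a factor $n^{1/4-\varepsilon}$, when $k$ is part of the input and each domain consists of an explicit list of vectors and the unanimous vectors.
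\item[(ii)] It is NP-hard to approximate the one-sided hereditary discrepancy $\max_J\disc^2_>(A^1_{*J},A^2_{*J})$ of two matrices within a factor $m^{1-\varepsilon}$, when the entries are rationals given in binary.
\end{enumerate}
\end{theorem}

The exponent in (ii) is optimal, because the maximum over single columns is an $m$-approximation.

\paragraph{Our techniques.}
The purpose of a gift is to give the agents room for a later rounding error. The amounts of room that suffice for two-sided rounding form a convex set, so the cheapest gift is the solution of a convex program. We show that the dual of this program is a witness. The program may ask for more of a good than exists. We therefore treat its solution as a rate, and solve it again whenever a good runs out. By convexity, the room collected along the way suffices for the goods that survive.

For the lower bound, we turn the witnesses into an instance in which each good has the same weighted value for all groups, so that whatever one group gains the others lose. A volume argument forces a large absolute error in each group with a large witness. Since negative errors are bounded, that group must have a large net gain, and these gains cannot all be paid for.

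\paragraph{Organization.}
Section~\ref{sec:tool} states a two-sided estimate, which is proved in Section~\ref{sec:toolproof}. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds of Theorem~\ref{thm:formula}. We prove Corollary~\ref{cor:examples} in Section~\ref{sec:examples} and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}.

\subsection{Discrepancy with Individual Error Bounds}\label{sec:tool}

Recall that $\gamma_2(M)\le t$ if and only if $M=tXY$, where all rows of $X$ and all columns of $Y$ have Euclidean norm at most $1$. This norm, and a corresponding factorization, can be computed by semidefinite programming. We use the dual formula \cite{LSS}
\begin{equation}\label{eq:dual}
\gamma_2(M)=\max_{p,q}\big\|\diag(p)^{1/2}M\diag(q)^{1/2}\big\|_*,
\end{equation}
where $p,q$ are probability vectors and $\|\cdot\|_*$ is the nuclear norm.

\begin{definition}
The \emph{slack set} of a matrix $A$ is $\Sl(A)=\{\sigma>0:\ \gamma_2(\diag(\sigma)^{-1}A)\le1\}$.
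\end{definition}

The map $w\mapsto\gamma_2(\diag(w)A)$ is a seminorm that is invariant under changes of signs, so it is monotone in each $|w_j|$. As $1/\sigma_j$ is convex, $\gamma_2(\diag(\sigma)^{-1}A)$ is a convex and nonincreasing function of $\sigma$. Hence $\Sl(A)$ is convex and closed upwards. It can only grow when columns are deleted.

\begin{theorem}\label{thm:tool}
Put $K=2(1+\ln n)^{3/2}$. For every matrix $A$ with at most $n$ rows and every $\lambda\ge0$,
$$\inf_{\sigma\in\Sl(A)}\langle\lambda,\sigma\rangle\le K\cdot\max_J\Delta(\lambda A_{*J}).$$
\end{theorem}

This is an $\ell_1$ version of the comparisons between factorization norms and volumes in \cite{MNT,DNTT}. We include a direct proof and do not claim the estimate as new.

\subsection{Related work}

\paragraph{Group fair division.}
The connection with multicolor discrepancy is due to Manurangsi and Suksompong \cite{MS}. Lower bounds were improved in \cite{CLS,MM}, and for envy-freeness in \cite{Dup}. The closest work is \cite{SSCK}. We take from it the plan of gifting before balancing, and the idea of charging the gains of difficult groups to the others in the lower bound. Its gifts are chosen greedily to reduce column sums, which suits unrestricted valuations but does not detect other structure. Using about $k$ copies of each good in lower bounds is a device from \cite{MM}.

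\paragraph{Discrepancy.}
Hereditary guarantees are known for all symmetric norms \cite{DNTT}, and they can be transferred from two colors to many \cite{DS,BDGL}. The recent proof of the Koml\'os conjecture \cite{GFL} gives optimal bounds in terms of column norms. All of these results bound the error from both sides, so they cannot reach the value $\sqrt{n/k}$ when the groups have very different sizes.

\subsection{Notation}

We write $A_{*g}$ for column $g$ of $A$, and $A_{*J}$ for the submatrix with column set $J$. The number $Z(B)$ is the $\ell_1$-norm of the exterior product of the columns of $B$. Consequently, appending a column $b$ multiplies $Z$ by at most $\|b\|_1$. The columns of $\lambda A$ for a witness have $\ell_1$-norm at most $1$, so a witness with $d$ columns satisfies $\Delta(\lambda A)\le d$. Also $\Delta(\lambda A)=0$ unless the columns of $A$ are linearly independent. One agent and one good of value $1$ form a witness with $\Delta=\|\lambda\|_1=1$. Therefore
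$$D_i(c)\le n_i\qquad\text{and}\qquad 1/2\le\Phi\le n.$$

\section{Proof of Theorem~\ref{thm:tool}}\label{sec:toolproof}

By continuity of $\Delta$ we may assume that $\lambda>0$. Put $B=\lambda A$. Zero rows can receive arbitrarily small slack, so we assume that there are none. The infimum in the theorem is then
$$\Gamma=\min_\sigma\gamma_2(\diag(\sigma)^{-1}B),$$
where $\sigma$ ranges over the positive probability vectors. The minimum is attained, because the function tends to infinity at the boundary of the simplex.

Write $P=\diag(p)$ and $Q=\diag(q)$, and consider
$$F(\sigma;p,q)=\|P^{1/2}\diag(\sigma)^{-1}BQ^{1/2}\|_*.$$
It is convex in $\sigma$, by the argument of Section~\ref{sec:tool}. It is concave in $(p,q)$, since for $p,q>0$ it is the infimum of $\frac12(\sum_jp_j\|X_j\|_2^2+\sum_gq_g\|Y_{*g}\|_2^2)$ over all factorizations $\diag(\sigma)^{-1}B=XY$. Apply the minimax theorem and \eqref{eq:dual} on a compact convex set of vectors $\sigma$ that has all minimizers in its relative interior. We get a saddle point $(\sigma;p,q)$ of value $\Gamma$. Write
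$$\diag(\sigma)^{-1}B=\Gamma\cdot XY,$$
where the rows of $X$ and the columns of $Y$ have norm at most $1$.

\begin{claim}
We have $p=\sigma$. Moreover, $X^\top PX=YQY^\top$, and this matrix has trace $1$.
\end{claim}

\begin{proof}
We use the inequality $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. For probability vectors $\sigma'$ near $\sigma$ it gives
$$\Gamma\le F(\sigma';p,q)\le\Gamma\Big(\sum_jp_j\sigma_j^2/\sigma_j'^2\Big)^{1/2}.$$
So the last sum has a local minimum on the simplex at $\sigma'=\sigma$. Its partial derivatives there are $-2p_j/\sigma_j$. They must all be equal, and so $p=\sigma$.

Now put $M_1=P^{1/2}X$ and $M_2=YQ^{1/2}$. Both have Frobenius norm at most $1$, and $\|M_1M_2\|_*=1$. Thus $\langle M_1^\top O,M_2\rangle=1$ for some matrix $O$ of operator norm at most $1$. Equality in the Cauchy--Schwarz inequality forces $M_2=M_1^\top O$ and $\|M_1\|_F=\|M_2\|_F=1$. Hence $M_2M_2^\top\preceq M_1^\top M_1$. Both matrices have trace $1$, so they are equal.
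\end{proof}

Rotate the inner coordinates so that $X^\top PX=\diag(\nu_1,\nu_2,\ldots)$ with $\nu_1\ge\nu_2\ge\ldots$. At most $n$ of these numbers are nonzero, and their sum is $1$. Comparing with the harmonic series, we find $d$ with
$$\nu_d\ge\frac1{d(1+\ln n)}.$$
Let $U$ consist of the first $d$ columns of $X$, and let $Y'$ consist of the first $d$ rows of $Y$. Since $B=\Gamma PXY$, we have $U^\top B=\Gamma\diag(\nu_1,\ldots,\nu_d)Y'$. By the Cauchy--Binet formula,
$$\Gamma^{2d}\prod_{l\le d}\nu_l^3=\det(U^\top BQB^\top U)=\sum_{|J|=d}\det(U^\top B_{*J})^2\prod_{g\in J}q_g\le\frac1{d!}\max_{|J|=d}\det(U^\top B_{*J})^2.$$
The rows of $U$ have norm at most $1$, so its $d\times d$ minors have absolute value at most $1$. A second use of Cauchy--Binet gives $|\det(U^\top B_{*J})|\le Z(B_{*J})$. For the maximizing $J$ we obtain
$$\Delta(B_{*J})\ge d\,(d!)^{1/(2d)}\,\Gamma\,\nu_d^{3/2}\ge\frac{\Gamma\,(d\nu_d)^{3/2}}{\sqrt e}\ge\frac\Gamma K.\qquad\qed$$

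\section{Upper Bound in Theorem~\ref{thm:formula}}\label{sec:upper}

Fix the parameters
$$L=2\big(1+\sqrt{56\ln(8n)}\big),\qquad R=2KL=O(\ln^2n).$$
The first ingredient rounds a fractional partition, with an individual error bound for each agent. It is a standard consequence of the following result.

\begin{theorem}[Gram--Schmidt walk, \cite{BDGL}]\label{thm:gs}
Given vectors $w_1,\ldots,w_N$ of Euclidean norm at most $1$, one can sample in polynomial time signs $\chi_l$ such that $\E\exp\langle\xi,\sum_l\chi_lw_l\rangle\le\exp(20\|\xi\|_2^2)$ for every $\xi$.
\end{theorem}

\begin{lemma}\label{lem:round}
Let $x_1,\ldots,x_k\in[0,1]^m$ satisfy $\sum x_i=\one$. For each $i$, let $J_i$ contain all $g$ with $0<x_{i,g}<1$, and let $\sigma^i\in\Sl(A^i_{*J_i})$. In polynomial time one can find a partition $v_1,\ldots,v_k$ such that, with probability at least $3/4$,
$$|\langle A^i_j,v_i-x_i\rangle|\le L\sigma^i_j/2\qquad\text{for all }i,j.$$
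\end{lemma}

\begin{proof}
Factor $\diag(\sigma^i)^{-1}A^i_{*J_i}=X^iY^i$, with rows of $X^i$ and columns of $Y^i$ of norm at most $1$. Place the inner coordinates of different groups in orthogonal subspaces.

Choose $T$ with $2^T\ge m$. Round every $x_{i,g}$ up or down to a multiple of $2^{-T}$, preserving $\sum x_i=\one$. Since $A^i_{j,g}\le\sigma^i_j$ for $g\in J_i$, this changes the value of agent $(i,j)$ by at most $\sigma^i_j$.

For $t=T,\ldots,1$ do the following. For each good $g$, the number of groups whose share is an odd multiple of $2^{-t}$ is even, so we pair them up. A pair $(i,i')$ gives the vector $Y^i_{*g}-Y^{i'}_{*g}$, of norm at most $\sqrt2$. Sign all these vectors by Theorem~\ref{thm:gs}. For a pair with sign $\chi$, add $\chi2^{-t}$ to $x_{i,g}$ and subtract it from $x_{i',g}$. Now all shares are multiples of $2^{-t+1}$. Shares that were $0$ or $1$ have not changed, and at the end we have a partition.

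Let $S$ be the sum over $t$ of $2^{-t}$ times the signed sum in step $t$. These steps change the value of agent $(i,j)$ by $\sigma^i_j\langle X^i_j,S\rangle$. Conditioning step by step gives
$$\E\exp\langle\xi,S\rangle\le\exp\Big(40\|\xi\|_2^2\sum_{t\ge1}4^{-t}\Big)\le\exp(14\|\xi\|_2^2).$$
So $|\langle X^i_j,S\rangle|>\sqrt{56\ln(8n)}$ has probability at most $1/(4n)$. A union bound over the agents finishes the proof.
\end{proof}

The second ingredient supplies the slack. It concerns one group, and no good may be used beyond a given capacity $\theta$.

\begin{theorem}[Gifting]\label{thm:gift}
Let the columns of $A$ lie in $\V_i$. Let $c>0$, $\tau\ge1$, $\tau>Rc$ and $\theta\in(0,1]$, and put $\beta=R\,D_i(c)+1$. Given $A$, $n$, $\tau$ and $\theta$, one can find in polynomial time a vector $y\in[0,\theta]^m$ and a number $\beta'\le\beta$ such that
\begin{enumerate}
\item[(1)] $\|y\|_1\le\beta$;
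\item[(2)] $(\tau\one+Ay)/L\in\Sl(A_{*J})$, where $J=\{g:y_g<\theta\}$;
\item[(3)] $(\tau+\beta')\one/L\in\Sl(A)$.
\end{enumerate}
\end{theorem}

Property (2) says that the gift creates enough slack to round all goods that it does not use up. Property (3) is needed only for chores. Before proving the theorem, let us see how it gives the upper bound.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:formula}]
The algorithm tries every power of two $\tau\in[1,2Rn]$ and keeps the best partition. We analyze the value with $R\Phi<\tau\le2R\Phi$, and we use Theorem~\ref{thm:gift} with $c=\Phi$. By \eqref{eq:market}, the numbers $\beta_i=RD_i(\Phi)+1$ satisfy
\begin{equation}\label{eq:budget}
\sum_i\beta_i\le Rk\Phi+k\le2k\tau.
\end{equation}

\emph{Goods.} Process the groups one after another. For group $i$, apply Theorem~\ref{thm:gift} with $\theta=1$ to the goods that are still unassigned, and obtain $y^i$. Give it each of these goods $g$ independently with probability $y^i_g$.

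Condition on the earlier groups. Let $W$ be the value of these gifts to agent $(i,j)$, and put $w=\E W=\langle A^i_j,y^i\rangle$. All values lie in $[0,1]$, so $\E e^{-W}\le e^{-(1-1/e)w}\le e^{-w/2}$. Thus $W\ge w/2-\ln(8n)$ except with probability $1/(8n)$. By \eqref{eq:budget} and Markov's inequality, the total number of gifts is at most $16k\tau$ except with probability $1/8$.

A good with $y^i_g=1$ is certainly given away. Hence, for every $i$, the vector $\sigma^i=(\tau\one+A^iy^i)/L$ lies in the slack set of $A^i$ restricted to the goods left at the end. Divide these goods by Lemma~\ref{lem:round}, starting from the shares $1/k$. With probability at least $1/2$, every agent gets at least
$$\frac w2-\ln(8n)+\frac{\langle A^i_j,\one\rangle-16k\tau}k-\frac{\tau+w}2\ \ge\ \langle A^i_j,\one/k\rangle-17\tau-\ln(8n).$$
Since $\Phi\ge1/2$, the shortfall is $O(\ln^2n)\cdot\Phi$.

\emph{Chores.} Here a gift is an exemption. Apply Theorem~\ref{thm:gift} with $\theta=1/k$ to every full matrix $A^i$, and obtain $y^i$ and $\beta_i'$. Let $I$ consist of the $\lceil k/2\rceil$ groups with the smallest $\beta_i'$. By \eqref{eq:budget}, they all have $\beta_i'\le4\tau$. Define the fractional partition
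$$x_i=\frac{\one}k-y^i\quad(i\notin I),\qquad x_i=\frac{\one}k+\frac1{|I|}\sum_{l\notin I}y^l\quad(i\in I).$$
For $i\notin I$, a chore with $y^i_g=1/k$ has $x_{i,g}=0$, so we may take $\sigma^i=(\tau\one+A^iy^i)/L$ in Lemma~\ref{lem:round}. For $i\in I$ we take $\sigma^i=5\tau\one/L$, by property (3).

With probability at least $3/4$, the following holds. An agent outside $I$, with $w=\langle A^i_j,y^i\rangle$, exceeds its share by at most $-w+(\tau+w)/2\le\tau/2$. An agent in $I$ exceeds its share by at most $4\tau+5\tau/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gift}}

We first ignore the capacity $\theta$.

\begin{claim}\label{claim:rate}
For every set $J$ of columns, there is $b\ge0$ supported on $J$ such that
$$\|b\|_1\le R\,D_i(c)\qquad\text{and}\qquad(\tau\one+Ab)/(2L)\in\Sl(A_{*J}).$$
\end{claim}

\begin{proof}
We may assume that $J\neq\varnothing$. Put $\tau_0=\tau/(2L)>Kc$. If the claim fails, the convex set
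$$\{\tau_0\one+Ab:\ b\ge0\text{ is supported on }J,\ \|b\|_1\le KD_i(c)\}$$
is disjoint from $\Sl(A_{*J})$. The latter set is convex and closed upwards, so the two are separated by some nonzero $\lambda\ge0$. Together with Theorem~\ref{thm:tool}, this gives
$$\tau_0\|\lambda\|_1+KD_i(c)\max_{g\in J}\langle\lambda,A_{*g}\rangle\le\inf_{\sigma\in\Sl(A_{*J})}\langle\lambda,\sigma\rangle\le K\max_{J'\subseteq J}\Delta(\lambda A_{*J'}).$$
If $\max_{g\in J}\langle\lambda,A_{*g}\rangle=0$, then the right side vanishes and the left side is positive, which is impossible. Otherwise, scale $\lambda$ so that this maximum is $1$. Every $(\lambda,A_{*J'})$ is then a witness, and the right side is at most $KD_i(c)+Kc\|\lambda\|_1$. This contradicts $\tau_0>Kc$.
\end{proof}

The function $b\mapsto\gamma_2(\diag(\tau\one+Ab)^{-1}A_{*J})$ is convex on $b\ge0$. It has a polynomially bounded Lipschitz constant, and it can be evaluated to any precision. So the ellipsoid method \cite{GLS} minimizes it, with additive error $1/(4L)$, over the nonnegative vectors supported on $J$ with $\|b\|_1\le s$. We try $s=0,1,2,\ldots$ until we can certify a value of at most $1/L$. By Claim~\ref{claim:rate}, we succeed at the latest for $s=\lceil RD_i(c)\rceil$. This yields a vector $b(J)\ge0$, supported on $J$, with
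\begin{equation}\label{eq:rate}
\|b(J)\|_1\le\beta,\qquad(\tau\one+Ab(J))/L\in\Sl(A_{*J}).
\end{equation}
We put $b(\varnothing)=0$. If $\tau$ was guessed too small and $s$ exceeds $Rn+1$, that guess is abandoned.

\paragraph{Gifting algorithm.}
Start at time $0$ with $y=0$. Let $J=\{g:y_g<\theta\}$, and increase $y$ at the constant rate $b(J)$. When a coordinate reaches $\theta$, update $J$ and recompute the rate. Stop at time $1$.

\medskip
The set $J$ only shrinks, so there are at most $m+1$ phases. Let them have sets $J_1\supseteq J_2\supseteq\ldots$ and durations $\delta_1,\delta_2,\ldots$, with $\sum\delta_t=1$. Then $y=\sum_t\delta_tb(J_t)$, and (1) follows from \eqref{eq:rate}.

The final set $J$ is contained in every $J_t$. Hence every vector $(\tau\one+Ab(J_t))/L$ lies in $\Sl(A_{*J})$. The vector $(\tau\one+Ay)/L$ is a convex combination of these, which proves (2).

Finally, put $\beta'=\|b(J_1)\|_1$. The set $J_1$ contains all columns, and $Ab(J_1)\le\beta'\one$. So (3) follows from \eqref{eq:rate}. \qed

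\section{Lower Bound in Theorem~\ref{thm:formula}}\label{sec:lower}

Let $B$ have $d$ linearly independent columns. The body $\{y:\|By\|_1\le1\}$ is polar to the zonotope $\sum_j[-B_j,B_j]$, whose volume is $2^dZ(B)$. The Blaschke--Santal\'o inequality bounds the product of the two volumes by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/d)^d$. See \cite{Sch} for both facts. Therefore
\begin{equation}\label{eq:vol}
\vol\{y\in\R^d:\|By\|_1\le1\}\le\big(\pi e/\Delta(B)\big)^d\le\big(9/\Delta(B)\big)^d.
\end{equation}

In our construction, a group will also value the goods that were designed for other groups. These goods let it move freely in one extra direction. The next lemma shows that one direction does not help much.

\begin{lemma}\label{lem:hole}
Let all columns of $B$ have $\ell_1$-norm at most $1$, let $\Delta(B)\ge9$, and let $b\ne0$ be a vector. One can delete a column of $B$, obtaining $B'$, and choose a vector $x$ with entries in $\{0,\frac1k,\ldots,\frac{k-1}k\}$, so that
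$$\|B'(z-x)+sb\|_1\ge\Delta(B)/72\qquad\text{for all integer vectors }z\text{ and all }s\in\R.$$
\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_d$ be the columns of $B$, and put $r=d-1$. We have $d\ge\Delta(B)\ge9$. We may assume that $\|b\|_1=1$. Let $Z_g$ be the value of $Z$ after the column $b_g$ is replaced by $b$, and put $Z'=\max_gZ_g$.

We first show that $Z(B)\le(2d+1)Z'$. The form $\omega=b\wedge b_1\wedge\ldots\wedge b_d$ satisfies $\|\omega\|_1\le\|b_1\|_1Z_1\le Z'$. Its interior product with $\varphi=\operatorname{sign}(b)$ is
$$\iota_\varphi\omega=b_1\wedge\ldots\wedge b_d+\sum_{g=1}^d(-1)^g\langle\varphi,b_g\rangle\; b\wedge b_1\wedge\ldots\wedge\widehat{b_g}\wedge\ldots\wedge b_d.$$
The left side has $\ell_1$-norm at most $(d+1)\|\omega\|_1$, and $|\langle\varphi,b_g\rangle|\le1$. The triangle inequality gives $Z(B)\le(d+1)Z'+dZ'$.

Delete a column $g$ with $Z_g=Z'$. Let $C=\{(y,s):\|B'y+sb\|_1\le1\}$. Its projection $C'\subset\R^r$ is the unit ball of the norm $\|y\|=\min_s\|B'y+sb\|_1$. The convex body $C$ contains $(0,\pm1)$, so its fibers over $C'/2$ have length at least $1$. By \eqref{eq:vol},
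$$\vol C'\le2^r\vol C\le2^r(2d+1)\big(9/\Delta(B)\big)^d\le\big(36/\Delta(B)\big)^r.$$
In the last step we used $2d+1\le2^r$ and $\Delta(B)\ge9$.

Let $\rho$ be the covering radius of $\Z^r$ in this norm. The integer translates of $\rho C'$ cover $\R^r$, so $\vol(\rho C')\ge1$ and $\rho\ge\Delta(B)/36$. We pass to a grid point as in \cite{GMR}. Every point is within distance $\rho/k$ of $\frac1k\Z^r$. Hence some $x\in\frac1k\Z^r$ is at distance at least $\rho-\rho/k\ge\rho/2$ from $\Z^r$. Reduce $x$ modulo $1$.
\end{proof}

\subsection{Proof of the Lower Bound}

Let $c$ be the worst-case shortfall, for goods or for chores. Take a single item to which one agent in each group assigns the value $1$ if it is a chore, or $k-1$ such items if they are goods. This shows that $c\ge(k-1)/k\ge1/2$. Now fix witnesses $(\lambda^i,A^i)$.

\emph{Adjusting the weights.} We construct $\mu^i\ge\lambda^i$ and a vector $u_i$ such that
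\begin{itemize}
\item $\|\mu^i\|_1\le\|\lambda^i\|_1+1$, and $(\mu^i,A^i)$ is a witness;
\item $\langle\mu^i,u_i\rangle\ge1$, and $su_i\in\V_i$ for all $s\in[0,1]$.
\end{itemize}
Choose $a^*\in\V_i$ and $j$ with $a^*_j=1$. Consider the finite set formed by $a^*$ and the columns of $A^i$. Increase $\lambda^i_j$ by the least nonnegative amount for which some vector $a$ of this set has weighted value at least $1$, and call the result $\mu^i$. The increase is at most $1$. If it is positive, then the largest weighted value in the set is exactly $1$. So $(\mu^i,A^i)$ is a witness in either case. Take $u_i=a$ in case (a) of Definition~\ref{def:domain}, and $u_i=\one$ in case (b). Put
$$\Delta_i=\Delta(\mu^iA^i)\ge\Delta(\lambda^iA^i).$$

\emph{The instance.} For each group with $\Delta_i\ge9$, apply Lemma~\ref{lem:hole} to $B=\mu^iA^i$ and $b=\diag(\mu^i)u_i$, and obtain $x^i$. For each column $a=A^i_{*g}$ that was not deleted, create $kx^i_g$ identical items of \emph{price} $p=\langle\mu^i,a\rangle\le1$. Group $i$ values each of them by the vector $a$. Every other group $l$ values each of them by the vector
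$$\frac p{\langle\mu^l,u_l\rangle}\,u_l\in\V_l.$$
Thus the weighted value of an item equals its price for all $k$ groups.

\emph{Accounting.} Take a partition of this instance with shortfall at most $c$. Let $e^i\in\R^{n_i}$ list, for each agent of group $i$, the value received minus the $1/k$-share. Then $\langle\mu^i,e^i\rangle$ is the price of the $i$-th bundle minus $1/k$ of the total price. Hence
$$\sum_i\langle\mu^i,e^i\rangle=0.$$
For goods $e^i_j\ge-c$, and so $|e^i_j|\le e^i_j+2c$. For chores $|e^i_j|\le-e^i_j+2c$. In both cases,
\begin{equation}\label{eq:account}
\sum_i\|\diag(\mu^i)e^i\|_1\le2c\sum_i\|\mu^i\|_1\le2c\Big(k+\sum_i\|\lambda^i\|_1\Big).
\end{equation}

Suppose that $\Delta_i\ge9$, and let $z_g$ be the number of copies of its own item $g$ that group $i$ receives. Its share of this item is $x^i_g$ copies, and it values all items of other groups by multiples of $u_i$. Therefore $\diag(\mu^i)e^i=B'(z-x^i)+sb$ for some real $s$. By Lemma~\ref{lem:hole}, the $i$-th term on the left of \eqref{eq:account} is at least $\Delta_i/72$. So for every $i$, whether or not $\Delta_i\ge 9$, that term is at least $(\Delta_i-9)/72$. We conclude that
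$$\sum_i\Delta(\lambda^iA^i)\le144c\Big(k+\sum_i\|\lambda^i\|_1\Big)+9k.$$
Taking the supremum over the witnesses gives $\Phi\le144c+9\le162c$. \qed

\medskip
If all domains satisfy (b), then each item used above is non-unanimous for at most one group. This justifies the statement about a single instance made after Theorem~\ref{thm:alg}.

\section{Proof of Corollary~\ref{cor:examples}}\label{sec:examples}

We begin with three estimates. Let $(\lambda,A)$ be a witness with $d$ columns, and let $\Lambda$ be the total weight of the nonzero rows of $A$. Note that $\sum_j\lambda_j\|A_j\|_1\le d$. Hadamard's inequality for rows gives $Z(\lambda A)\le(\sum_j\lambda_j\|A_j\|_2)^d/d!$. Since $\|A_j\|_2^2\le\|A_j\|_1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:rows}
\Delta(\lambda A)\le e\sum_j\lambda_j\|A_j\|_2\le e\sqrt{\Lambda d}.
\end{equation}
If every column has at most $t$ nonzero entries, then Hadamard's inequality for columns gives $Z(\lambda A)\le t^{d/2}\Lambda^d/d!$, and so
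\begin{equation}\label{eq:cols}
\Delta(\lambda A)\le e\Lambda\sqrt t.
\end{equation}

For lower bounds, let $W\in[0,1]^{q\times q}$. Suppose that in each group some agents and some vectors of the domain form a block-diagonal matrix with all blocks equal to $W$, and that there are $N$ blocks in total. Give weight $1/q$ to these agents and weight $0$ to all others. A group with $N_i$ blocks then has a witness with $\|\lambda\|_1=N_i$ and $\Delta=N_i|\det W|^{1/q}$. Thus
\begin{equation}\label{eq:blocks}
\Phi\ge\frac N{k+N}\,|\det W|^{1/q}.
\end{equation}
For $q$ a power of two, let $H_q$ be a Hadamard matrix whose first row is all ones, and put $W_q=(3\one\one^\top+H_q)/4$. Its entries are $1/2$ and $1$. Subtracting multiples of the first row from the others shows that $|\det W_q|^{1/q}\ge\sqrt q/4$.

By Theorem~\ref{thm:formula}, it suffices to estimate $\Phi$. For upper bounds we may assume that every witness has linearly independent columns. From now on in this section, $\Lambda=\sum_i\|\lambda^i\|_1$.

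\emph{(i)} Put $r=\sum r_i$. The $i$-th witness has at most $r_i$ columns. By \eqref{eq:rows} and Cauchy--Schwarz,
$$\sum_i\Delta(\lambda^iA^i)\le e\sqrt{\Lambda r}\le\frac e2(k+\Lambda)\sqrt{r/k}.$$

\emph{(ii)} By \eqref{eq:cols}, the groups with $t_i\le h$ contribute at most $e\Lambda\sqrt h$ to the numerator of $\Phi$. The other groups have fewer than $k(h+1)$ agents in total. As in (i), they contribute at most $\frac e2(k+\Lambda)\sqrt{h+1}$. So $\Phi=O(\sqrt h)$.

For the converse, let $q\in(h/2,h]$ be a power of two. Each group with $t_i\ge h$ can hold $\lfloor n_i/q\rfloor\ge n_i/(2q)$ blocks $W_q$. This gives $N\ge k/2$ blocks, and \eqref{eq:blocks} yields $\Phi\ge\sqrt q/12$.

\emph{(iii)} Suppose that $\min_{\chi\in\{\pm1\}^J}\|B_{*J}\chi\|_1\le\eta$ for every $J$. Rounding binary digits one at a time, as in \cite{LSV}, shows that every $x$ has an integer vector $z$ with $\|B(z-x)\|_1\le\eta$. Then \eqref{eq:vol} gives $\Delta(B)\le9\eta$.

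Any $m$ discs determine $O(m\ell)$ different sets of at most $\ell$ discs covering a point \cite{Sha}. For set systems with this property, Ezra's theorem \cite{Ezr} gives a coloring in which every set $S$ has discrepancy $|S|^{1/4}(\ln 2m)^{O(1)}$. A witness has at most $n$ columns, and at most one of them is unanimous. Hence
$$\Delta(\lambda A)\le\tilde O(1)\cdot\sum_j\lambda_j\big(1+\|A_j\|_1^{1/4}\big).$$
Sum over the groups and apply H\"older's inequality. The numerator of $\Phi$ is at most
$$\tilde O\big(\Lambda+\Lambda^{3/4}n^{1/4}\big)\le\tilde O\big((n/k)^{1/4}\big)\cdot(k+\Lambda).$$

For the converse, put $\ell=\lceil n/(2k)\rceil$. There are $\ell$ points whose discrepancy with respect to upper half-planes is $\Omega(\ell^{1/4})$ \cite{Ale}. The determinant bound is tight up to logarithmic factors \cite{Mat}. So the incidence matrix has a $q\times q$ submatrix $W$ with $q\le\ell$ and $|\det W|^{1/q}=\tilde\Omega(\ell^{1/4})$. Take the rows of $W$ as agents and its columns as upper half-planes, using point--line duality if necessary. An inversion centered far below turns these half-planes into discs. Translated copies of this configuration, placed far apart, form a block-diagonal matrix. The groups can hold
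$$\sum_i\lfloor n_i/\ell\rfloor\ge\frac{n-k(\ell-1)}{\ell}\ge\frac k2$$
copies, and \eqref{eq:blocks} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

For every $\delta>0$, it is NP-hard to decide whether the independence number $\alpha$ of an $N$-vertex graph $G$ satisfies $\alpha\ge N^{1-\delta}$ or $\alpha\le N^\delta$ \cite{Zuc}. Put $t=\lceil1/\delta\rceil$ and $M=N^t$.

Let $G^t$ be the lexicographic power of $G$. Its $M$ vertices are the $t$-tuples of vertices of $G$, and two tuples are adjacent if their first differing coordinates are adjacent in $G$. It has an independent set of size $\alpha^t$. Number its vertices $1,\ldots,M$ in lexicographic order, and write $\mathcal N[u]$ for the closed neighborhood of $u$. For a set $S$ of vertices, put
$$\Top(S)=\{\max(\mathcal N[u]\cap S):\ \mathcal N[u]\cap S\ne\varnothing\}.$$
The next lemma follows the graph product method of \cite{CLN}.

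\begin{lemma}\label{lem:top}
For every $S$ we have $|\Top(S)|\le T:=(tN+1)\alpha^t$.
\end{lemma}

\begin{proof}
Let $T_t$ be the largest value of $|\Top(S)|$ in $G^t$, with $T_0=1$. Let $S_a$ be the part of $S$ with first coordinate $a$. Take $u$ with first coordinate $a$, and let $v=\max(\mathcal N[u]\cap S)$.

If $v\in S_{a'}$ with $a'\ne a$, then $v=\max S_{a'}$, and there are at most $N$ such vertices. Otherwise $v\in\Top(S_a)$, computed in a copy of $G^{t-1}$. In that case $S_a\neq\varnothing$, and $a$ has no larger neighbor $a'$ with $S_{a'}\neq\varnothing$. The vertices $a$ with these two properties form an independent set in $G$. Hence $T_t\le N+\alpha T_{t-1}$, and the lemma follows by induction.
\end{proof}

In the first case of the decision problem $\alpha^t\ge M^{1-\delta}$. In the second case $T=O(M^{2\delta})$.

\emph{(i)} Let $k=M$, and let $q\in[M,2M)$ be a power of two. Groups $2,\ldots,k$ are single agents with domain $[0,1]$. Group $1$ has an agent $(u,j)$ for every vertex $u$ of $G^t$ and every $j\in[q]$. So $n=\Theta(M^2)$. Its domain consists of the unanimous vectors and one vector for every pair $(v,g)$ with $v$ a vertex of $G^t$ and $g\in[q]$. The entry of this vector at $(u,j)$ is $(W_q)_{j,g}$ if $u=v$, is $1$ if $u$ is adjacent to $v$, and is $0$ otherwise.

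An independent set gives $\alpha^t\le k$ blocks $W_q$. By \eqref{eq:blocks}, in the first case
$$\Phi\ge\frac{\alpha^t\sqrt q}{8M}\ge\frac{M^{1/2-\delta}}8.$$

For an upper bound, take a witness for group $1$ with linearly independent columns. At most one column is unanimous. Deleting it decreases $\Delta$ by at most $1$, because $d\,Z^{1/d}\le(d-1)Z^{1/(d-1)}+1$. Let $S$ be the set of vertices $v$ that occur in the remaining columns. A column $(v,g)$ has entries at least $1/2$ on all agents $(u,j)$ with $u\in\mathcal N[v]$, so these agents have total weight at most $2$. Every nonzero row is among these agents for some $v\in\Top(S)$. Thus the nonzero rows have total weight at most $2T$. By \eqref{eq:rows}, the witness has $\Delta\le1+e\sqrt{2TMq}$. Every other group has $\Delta\le1$. Therefore
$$\Phi\le1+2e\sqrt T,$$
which is $O(M^\delta)$ in the second case. By Theorem~\ref{thm:formula}, the shortfalls in the two cases differ by a factor $\tilde\Omega(M^{1/2-2\delta})$. This exceeds $n^{1/4-\varepsilon}$ for small $\delta$ and large $N$.

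\emph{(ii)} The goods are the $m=M$ vertices of $G^t$. Group $1$ has one agent for each vertex $u$, who values the good $v$ at $2^{v-m}$ if $v\in\mathcal N[u]$ and at $0$ otherwise. Group $2$ is a single agent who values every good at $\eta=2^{-m}/m$.

Given any set $S$ of goods, assign $\Top(S)$ to group $1$ and the rest to group $2$. An agent of group $1$ who values some good of $S$ receives its best one, which is worth more than all the others together. The agent of group $2$ falls short by at most $\eta T/2$.

Conversely, let $S$ be an independent set of size $\alpha^t$. If group $1$ misses some $v\in S$, then agent $v$ falls short by at least $2^{-m}\ge\eta\alpha^t$. Otherwise group $2$ falls short by $\eta\alpha^t/2$. So the one-sided hereditary discrepancy lies between $\eta\alpha^t/2$ and $\eta T/2$. The two cases differ by a factor $\Omega(m^{1-3\delta})$, which exceeds $m^{1-\varepsilon}$ for small $\delta$ and large $N$. \qed

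\begin{thebibliography}{99}
\small
\bibitem{Ale} R.~Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 1990.
\bibitem{Ban} N.~Bansal. Constructive algorithms for discrepancy minimization. \emph{FOCS}, 2010.
\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing} 15, 2019.
\bibitem{CLS} I.~Caragiannis, K.~G.~Larsen, S.~Shyam. A new lower bound for multicolor discrepancy with applications to fair division. \emph{SAGT}, 2025.
\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit, D.~Nanongkai. Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. \emph{SODA}, 2013.
\bibitem{CNN} M.~Charikar, A.~Newman, A.~Nikolov. Tight hardness results for minimizing discrepancy. \emph{SODA}, 2011.
\bibitem{DNTT} D.~Dadush, A.~Nikolov, K.~Talwar, N.~Tomczak-Jaegermann. Balancing vectors in any norm. \emph{FOCS}, 2018.
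\bibitem{DS} B.~Doerr, A.~Srivastav. Multicolour discrepancies. \emph{Combin. Probab. Comput.} 12, 2003.
\bibitem{Dup} M.~Dupr\'e la Tour. Bad news for couples: bounds for fair division of indivisible items among groups. arXiv:2601.01012, 2026.
\bibitem{Ezr} E.~Ezra. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. \emph{SIAM J. Comput.} 45, 2016.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GFL} S.~Guo, E.~X.~Fang, J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{GMR} V.~Guruswami, D.~Micciancio, O.~Regev. The complexity of the covering radius problem. \emph{Comput. Complexity} 14, 2005.
\bibitem{LSS} T.~Lee, A.~Shraibman, R.~\v{S}palek. A direct product theorem for discrepancy. \emph{CCC}, 2008.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
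\bibitem{MM} P.~Manurangsi, R.~Meka. Tight lower bound for multicolor discrepancy. \emph{SOSA}, 2026.
\bibitem{MS} P.~Manurangsi, W.~Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. \emph{Theoret. Comput. Sci.} 930, 2022.
\bibitem{Mat} J.~Matou\v{s}ek. The determinant bound for discrepancy is almost tight. \emph{Proc. Amer. Math. Soc.} 141, 2013.
\bibitem{MNT} J.~Matou\v{s}ek, A.~Nikolov, K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.
\bibitem{Sha} M.~Sharir. On $k$-sets in arrangements of curves and surfaces. \emph{Discrete Comput. Geom.} 6, 1991.
\bibitem{SSCK} A.~Shekhovtsov, G.~Sokolov, M.~Cherniavskii, A.~Kupavskii. Nearly tight bounds for proportional group fair divisions and one-sided discrepancy. arXiv:2609.03682, 2026.
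\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3, 2007.
\end{thebibliography}

\end{document}
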